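\documentclass[12pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Topt}{\overline{T}}

\begin{document}

\title{Group Testing with Residue Classes:\\
a short proof of the two-stage optimum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $N$ items is defective independently with probability $p$, and all
defectives must be found, without error, in two stages of pooled tests.
M\'ezard and Toninelli proved that the least possible expected number of tests
is asymptotic to $Np|\log p|/(\log 2)^2$, both when $p\to0$ after $N\to\infty$
and when $p=N^{-\beta}$ with $0<\beta<1/2$. We give a short, self-contained
proof. The upper bound is attained by taking as pools the residue classes
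modulo a few consecutive integers, so no random graph, concentration estimate
or existence theorem is needed. The lower bound is a closed-form inequality for
a single item, summed over the items. One further paragraph extends the theorem
to all $\beta<1$.
\end{abstract}

\begin{IEEEkeywords}
Group testing, two-stage algorithms, pooling designs
\end{IEEEkeywords}

\section{Introduction}

In {\sl group testing} a few items of a large population are {\sl defective},
and one looks for them by testing subsets, called {\sl pools}. A test is
positive if its pool contains a defective and negative otherwise. The method
goes back to Dorfman's work on blood screening \cite{Dorfman}; its theory and
applications are surveyed in \cite{survey}. We assume that tests never err.

Versions of the problem differ in the model for the defectives and in the
amount of adaptivity allowed. Our model is {\sl probabilistic}: items are
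defective independently, and the cost is the expected number of tests. Our
algorithms have {\sl two stages}: a list of pools fixed in advance is tested,
and then every item whose status is still in doubt is tested alone. Berger and
Levenshtein \cite{BL} found the order of magnitude of the optimal cost, and
M\'ezard and Toninelli \cite{MT} found the sharp constant. The purpose of this
paper is to simplify the proof of the latter result.

\section{Notation and results}
\label{results}

The items are $1,\dots,N$. Each is defective (a {\sl one}) with probability
$p\in(0,1)$ and a {\sl zero} with probability $q:=1-p$, independently of the
others. Logarithms are natural. A {\sl design} is a list
$\cC=(Q_1,\dots,Q_M)$ of pools, and $d_a:=|Q_a|$.

An item is a {\sl sure zero} if it lies in a negative pool. It is a
{\sl sure one} if it lies in a positive pool whose other members are all sure
zeros. Let $\cU_0$ and $\cU_1$ be the sets of zeros and of ones that are not
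sure. These items are retested, so the cost of $\cC$ and the optimal cost are
\[
T_{\cC,p}:=M+\EE|\cU_0|+\EE|\cU_1|,\qquad
\Topt(N,p):=\min_{\cC}T_{\cC,p}.
\]
(Requiring $1\le M\le N$, as in \cite{MT}, gives the same minimum, because
individual testing costs $N$.)

Call an item a {\sl suspect} if all the pools containing it are positive. The
suspects are the ones together with the members of $\cU_0$, so item $i$ is a
suspect with probability
\[
s_i:=p+\PP(i\in\cU_0).
\]
Since $0\le\EE|\cU_1|\le Np$, we have
\begin{equation}
\label{sandwich}
M+\sum_{i=1}^N s_i-Np\;\le\;T_{\cC,p}\;\le\;M+\sum_{i=1}^N s_i .
\end{equation}

Following \cite{MT}, for $\beta>0$ we write $\lim_{N\to\infty|\beta}$ for the
limit along $p=N^{-\beta}$, while $\lim_{N\to\infty|0}$ stands for
$\lim_{p\to0}\lim_{N\to\infty}$. The result to be proved is Theorem 1 of
\cite{MT}.

\begin{theorem}[M\'ezard and Toninelli]
\label{main}
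For every $\beta\in[0,1/2)$,
\begin{equation}
\label{limit}
\lim_{N\to\infty|\beta}\frac{\Topt(N,p)}{Np|\log p|}=\frac1{(\log2)^2}.
\end{equation}
\end{theorem}

For $1/2\le\beta<1$, Theorem 2 of \cite{MT} places the ratio asymptotically
between $1/(\log2)^2$ and $e$. The first of these values is the correct one.

\begin{theorem}
\label{ext}
Formula \eqref{limit} also holds for every $\beta\in[1/2,1)$.
\end{theorem}

We next describe designs that attain the limit. Set
\begin{equation}
\label{param}
L:=\left\lceil\frac{|\log p|}{\log2}\right\rceil,\qquad
m:=\left\lceil\frac{N|\log q|}{\log2}\right\rceil .
\end{equation}
These choices, together with $|\log q|\ge p$, give
\begin{equation}
\label{facts}
2^{-L}\le p,\qquad q^{N/m}\ge\tfrac12,\qquad Np\le m\log2\le m .
\end{equation}

\begin{theorem}
\label{residue}
Let $\cC$ consist of the residue classes of $\{1,\dots,N\}$ modulo each of the
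integers $m,m+1,\dots,m+L-1$. If $Np^2\ge L$, then
\[
T_{\cC,p}\le L(m+L)+2Np .
\]
\end{theorem}

The second design is needed only for Theorem \ref{ext}.

\begin{theorem}
\label{random}
Let $\cC$ consist of $L$ blocks of $m+1$ pools, where each item joins one pool
in each block, all choices being uniform and independent. If $Np\ge L^2$, then
the average of $T_{\cC,p}$ over $\cC$ is at most $L(m+1)+3Np$.
\end{theorem}

\medskip
Let us compare with the earlier proofs. In \cite{MT} the lower bound goes
through the FKG inequality, an optimization over distributions of degree
profiles, a linear program, and the asymptotic solution of a one-dimensional
extremal problem. The upper bound either imports regular graphs of girth at
least six from coding theory \cite{LM}, or controls the $4$-cycles and the
degrees of a random graph.

The simplest later treatment that we know is Aldridge's \cite{A20}, which builds
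on \cite{A19}. His lower bound \cite[Theorem 5]{A20} removes the pools of size
one, applies FKG, combines the items by the arithmetic--geometric mean
inequality, and optimizes over $M$. The answer involves
$\max_{d\ge2}d\,|\log(1-q^{d-1})|$, which must then be estimated as $p\to0$. His
upper bounds \cite[Theorems 3 and 4]{A20} use random designs. They are computed
for a fixed number of defectives and transferred to independent defectives by
concentration. They concern fixed $p$, and so give the case $\beta=0$. For
$\beta>0$ the transfer would need a quantitative tail bound as well, since an
exceptional event may cost $N$ tests.

The main saving here is in the upper bound. The design of Theorem \ref{residue}
is deterministic and is analysed directly in the given model, for finite $N$.
All it needs is that the greatest common divisor of two integers divides their
difference. Residue classes were used as pools by Eppstein, Goodrich and
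Hirschberg \cite{EGH}, with prime-power moduli, for worst-case testing. The sizes
in \eqref{param}, and the use of pools that meet in at most one item to obtain
independence, come from \cite{MT}.

Our lower bound is a shorter arrangement of known ideas. Positive correlation of
the tests is Lemma 1 of \cite{MT}, and sharing the cost of a test among its
members is implicit in Lemma 2 there. Counting all suspects is the
``conservative'' accounting of \cite{A20}. Used together, these ideas leave no
special case for pools of size one, no inequality coupling different items, and
no maximum to estimate asymptotically.

Finally, the design of Theorem \ref{random} is that of
\cite[Section 3.4]{A20}. Johnson, Aldridge and Scarlett \cite{JAS} analysed a
similar design for small-error testing, by McDiarmid's inequality, and their
results make Theorem \ref{ext} unsurprising. We include it because the
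inequality $y(1-y)\le1/4$ gives a very short proof.

\medskip
Section \ref{lower} contains the lower bound. Section \ref{upper} proves
Theorems \ref{main} and \ref{residue}, and Section \ref{upper2} proves Theorems
\ref{ext} and \ref{random}.

\section{A lower bound on $\Topt(N,p)$}
\label{lower}

Let $\rho:=|\log q|/(\log2)^2$, and note that $\rho\ge p$.

\begin{theorem}
\label{th:lower}
For all $N\ge1$ and $0<p<1$,
\[
\Topt(N,p)\ge N\rho\log(1/\rho).
\]
\end{theorem}

As $p\to0$ we have $\rho\sim p/(\log2)^2$, and therefore
\begin{equation}
\label{rho}
\rho\log(1/\rho)\sim\frac{p|\log p|}{(\log2)^2}.
\end{equation}

We use two standard facts, both proved below. The first is a special case of
Harris's inequality \cite{Harris}. The second appears, for instance, in
\cite{JAS}.

\begin{lemma}
\label{corr}
For every design and every item $i$,
$\;s_i\ge\prod_{a:\,i\in Q_a}(1-q^{d_a})$.
\end{lemma}

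\begin{lemma}
\label{calc}
For $0<y<1$, $\;\log y\,\log(1-y)\le(\log2)^2$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem \ref{th:lower}]
Fix a design and let the members of each pool share the cost of its test
equally. Item $i$ pays $w_i:=\sum_{a:\,i\in Q_a}1/d_a$, and $\sum_i w_i\le M$.
Lemma \ref{calc} with $y=q^d$ says that $1-q^d\ge e^{-1/(\rho d)}$ for every
$d\ge1$. By Lemma \ref{corr} and $e^t\ge1+t$,
\[
s_i\;\ge\;e^{-w_i/\rho}\;=\;\rho\,e^{\log(1/\rho)-w_i/\rho}
\;\ge\;\rho+\rho\log(1/\rho)-w_i .
\]
Thus $w_i+s_i-p\ge\rho\log(1/\rho)$. Sum over $i$ and apply \eqref{sandwich}.
\end{IEEEproof}

\subsection{Proof of Lemma \ref{corr}}

Let $B$ be the event that some given pools are all positive, and $A$ the event
that a further pool $Q$ is positive. Conditioning on $A^c$ turns the members of
$Q$ into zeros and leaves the law of the other items unchanged. Turning items
into zeros cannot make a negative pool positive, so
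$\PP(B\cap A^c)\le\PP(B)\PP(A^c)$. Equivalently,
\[
\PP(B\cap A)\ge\PP(B)\PP(A)=\PP(B)\,(1-q^{|Q|}).
\]
Apply this to the pools containing $i$, one at a time.
\hfill$\blacksquare$

\subsection{Proof of Lemma \ref{calc}}

The derivative of $\log y\,\log(1-y)$ is
\[
\frac{\log(1-y)}{y}-\frac{\log y}{1-y}
=\sum_{n\ge2}\frac{(1-y)^{n-1}-y^{n-1}}{n}.
\]
Every term has the sign of $1/2-y$, so the maximum is at $y=1/2$.
\hfill$\blacksquare$

\section{An upper bound for $\beta\in[0,1/2)$ via residue classes}
\label{upper}

We first deduce the main theorem and then analyse the design.

\begin{IEEEproof}[Proof of Theorem \ref{main}]
Theorem \ref{th:lower} and \eqref{rho} give the lower bound in both regimes. In
both, the condition $Np^2\ge L$ of Theorem \ref{residue} holds for all large
$N$.

If $p=N^{-\beta}$ with $0<\beta<1/2$, then $L\sim|\log p|/\log2$ and
$m+L\sim Np/\log2$. Hence $L(m+L)+2Np\sim Np|\log p|/(\log2)^2$, as required.

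If $p$ is fixed, then $\lim_{N\to\infty}\Topt(N,p)/N$ exists by subadditivity,
since costs add when two designs are used on disjoint sets of items. By Theorem
\ref{residue} this limit is at most $L|\log q|/\log2+2p$, which is asymptotic to
$p|\log p|/(\log2)^2$ as $p\to0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{residue}]
Two different moduli differ by less than $L$, so their greatest common divisor
is less than $L$. Their least common multiple therefore exceeds
$m^2/L\ge N^2p^2/L\ge N$, and no two distinct items are congruent modulo both.
Hence the $L$ pools containing an item $i$ are disjoint apart from $i$.

Each of these pools has at most $N/m$ other members, and they are all zeros with
probability at least $q^{N/m}\ge1/2$. These $L$ events are independent, and
$i\in\cU_0$ requires all of them to fail. So
$\PP(i\in\cU_0)\le2^{-L}\le p$, that is, $s_i\le2p$. There are at most $L(m+L)$
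pools, and \eqref{sandwich} gives the result.
\end{IEEEproof}

\section{An upper bound for $\beta\in[1/2,1)$ via random partitions}
\label{upper2}

\begin{IEEEproof}[Proof of Theorem \ref{ext}]
Let $p=N^{-\beta}$ with $0<\beta<1$. Then $Np\ge L^2$ for all large $N$. Some
design costs no more than the average, so Theorem \ref{random} gives
\[
\Topt(N,p)\le L(m+1)+3Np\sim\frac{Np|\log p|}{(\log2)^2}.
\]
Theorem \ref{th:lower} and \eqref{rho} give the matching lower bound.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{random}]
Probabilities now refer to both the defectives and the design. Fix $i$, and let
$k$ be the number of defectives other than $i$. Given the set of defectives, all
$k$ of them avoid the pool of $i$ in a given block with probability
$y:=(1+1/m)^{-k}$, independently over the blocks. Put $t:=L/m$. Since
$1-y\le1/(4y)\le e^{k/m}/4$,
\[
\PP(i\in\cU_0)\le\EE\big[(1-y)^L\big]\le4^{-L}\,\EE\big[e^{tk}\big]
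=4^{-L}\big(1+p(e^t-1)\big)^{N-1}.
\]
We have $m\ge Np\ge L^2$, so $t\le1$ and $e^t-1\le t+t^2$. Using
$Np\le m\log2$,
\[
\PP(i\in\cU_0)\le4^{-L}e^{Np(t+t^2)}\le4^{-L}\,2^{L+L^2/m}\le2^{1-L}\le2p .
\]
The average of $s_i$ over the design is thus at most $3p$. Averaging
\eqref{sandwich}, with $M=L(m+1)$, completes the proof.
\end{IEEEproof}

\begin{remark}
Substituting $|\log q|=p+O(p^2)$ in Theorems \ref{random} and \ref{th:lower}
gives
\[
\Topt(N,p)=\frac{Np|\log p|}{(\log2)^2}+O(Np),
\]
with an absolute implied constant, whenever $p\le1/2$ and $Np\ge L^2$. An error
term of this order is given in \cite{MT} for $\beta<1/2$.
\end{remark}

\end{document}
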